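# The worst-case bias of switching Hamiltonian Monte Carlo for mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case stationary bias of Sharma's [SEBES] scheme for switching Hamiltonian Monte Carlo. The targets are mixtures of a fixed number of strongly log-concave distributions on $\mathbb R^d$, with bounded, Frobenius-Lipschitz Hessians and modes within distance $\Delta$ of the origin. The switching rates are bounded, preserve the target and satisfy a Gaussian lower bound. For small step size $h$ and large $N=d+\Delta^2$, the largest total variation bias over this class is of exact order $\min\{1,h^2N^2\}$. The lower bound comes from mixtures of two Gaussians, for which we compute the leading error in the component weights. This error is caused by refreshing the velocity inside the drift step. The matching upper bound rests on integral estimates for the discrete Poisson equation, whose solution can be exponentially large in $N$.

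**AMS subject classifications.** 65C30, 65C05, 60J22, 37H10

## 1 Introduction

The relative masses of the components are often what one most wants to learn from a mixture distribution. They are also hard for a Markov chain to get right, because they are determined by rare transitions. Regime-switching samplers [Tre25, Sha26] follow the force of one component at a time and change component at position-dependent rates.

Sharma [Sha26] combined this mechanism with randomized Hamiltonian Monte Carlo [BRSS17] and proposed the splitting scheme [SEBES]. A distinctive feature of the scheme is that free flight and Poisson refreshments are solved together exactly. For $C^8$ coefficients and a sufficiently large refreshment rate, its invariant measure satisfies
$$\|\mu_h-\mu\|_{\rm TV}\le Ch^2 \tag{1.1}$$
by [Sha26, Corollary 4.1]. The constant is obtained from the weighted supremum norm of the solution of a discrete Poisson equation. Non-asymptotic bounds for strongly convex component potentials are left open there.

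We ask how small the constant in (1.1) can be made. Let $N=d+\Delta^2$, where $\Delta$ bounds the distance of the modes from the origin. Our contributions are the following.

- **(i)** We give two families of two-component Gaussian mixtures for which the stationary weight of the first component is $\frac12-(\Lambda+o(1))h^2N^2$ instead of $\frac12$, as $N\to\infty$ and $hN\to0$. One family has $d=1$ and the other has $\Delta=0$. The switching rates are any fixed positive multiple of the conditional probabilities of the components. The constant $\Lambda>0$ is explicit and does not depend on that multiple.
- **(ii)** Under Assumptions 1–2 below, we prove the matching bound $\|\mu_h-\mu\|_{\rm TV}\le Ch^2N^2$ for small $h$, with $C$ independent of $d$ and $\Delta$. These assumptions require strongly convex potentials with bounded, Frobenius-Lipschitz Hessians, and bounded, balanced rates with a Gaussian lower bound. Every positive refreshment rate is allowed, and the switching rates need only be measurable.

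Thus a small bias $\varepsilon$ is guaranteed on this class precisely when $h\lesssim\sqrt\varepsilon/(d+\Delta^2)$. In our examples, the supremum norm used for (1.1) is at least $e^{cN}$.

General perturbation bounds for invariant measures also involve a mixing time or a norm of a Poisson solution [MST10, RS18]. Dimension-explicit results for unadjusted Hamiltonian Monte Carlo rely on contraction or isoperimetry for the whole target [DE21, BRE23, BMW26, ZAC26]. For a single smooth strongly log-concave target, suitable Hamiltonian schemes allow steps of order $d^{-1/4}$ up to logarithms [ZAC26], compared with $d^{-1}$ here. Lower bounds on stationary bias for Langevin midpoint methods appear in [CCLZ26]. For finite chains, perturbation bounds free of the mixing time are classical when every transition probability has a small relative error [OC93, SV03]. That hypothesis fails here, since the deterministic parts of the exact and numerical kernels are mutually singular.

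We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms, and $\gamma=\mathcal N(0,I_d)$. The *overlap* of two probability measures is the mass of their minimum. Kernels act on measures from the right.

## 2 Switching Hamiltonian Monte Carlo

Let $\mathcal M=\{1,\dots,m\}$ and $\rho(x;i)=w_ie^{-U(x;i)}$ with $w_i>0$. Put $p_i(x)=\rho(x;i)/\sum_j\rho(x;j)$. The target $\mu$ on $\mathbb R^{2d}\times\mathcal M$ has density proportional to $\rho(x;i)e^{-|v|^2/2}$. We denote by $\pi_i$ the mass of regime $i$, and by $\mu_i$ the conditional law of $z=(x,v)$ in that regime.

In regime $i$ the process follows $\dot x=v$, $\dot v=-\nabla U(x;i)$, and it switches to regime $j$ at rate $\mathfrak q_{ij}(x)$. At the times of a Poisson process of rate $\lambda>0$, the velocity is replaced by
$$\chi v+\sin(\phi)\,\xi,\qquad \xi\sim\gamma,\quad \chi=\cos\phi,\quad \phi\in(0,\pi/2].$$
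We denote this refreshment kernel by $\mathcal R$ and the rate matrix by $Q(x)$.

**Assumption 1.** Each $U(\cdot;i)$ is $C^2$, has its minimizer in $\{|x|\le\Delta\}$, and satisfies, with $\kappa>0$,
$$\kappa I_d\preceq\nabla^2U(x;i)\preceq LI_d,\qquad \|\nabla^2U(x;i)-\nabla^2U(x';i)\|_F\le L_H|x-x'|.$$

**Assumption 2.** The rates are measurable and, with $N=d+\Delta^2$,
$$\mathfrak q_i:=\sum_{j\ne i}\mathfrak q_{ij}\le\bar q,\qquad \sum_{j\ne i}\mathfrak q_{ji}\,\rho(\cdot;j)=\mathfrak q_i\,\rho(\cdot;i),\qquad \mathfrak q_{ij}(x)\ge e^{-\ell(N+|x|^2)}\quad(i\ne j).$$

The Frobenius condition is the one used in [ZAC26]. For components of equal mass, the rates $\mathfrak q_{ij}=\eta p_j$ satisfy Assumption 2 with $\bar q=\eta$ and with $\ell$ independent of $d$ and $\Delta$.

Constants $c,C,h_0>0$ depend only on $m,\kappa,L,L_H,\bar q,\ell,\lambda,\phi$. We set
$$R^2=N+|x|^2+|v|^2,\qquad W=R^2/N,\qquad |f|_W=\sup\frac{|f|}{W},\qquad \|\sigma\|_W=|\sigma|(W).$$
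Then $\|\cdot\|_{\rm TV}\le\|\cdot\|_W$. Comparing the potentials with quadratic functions gives
$$|\nabla U(x;i)|\le CR,\qquad \mu_i(e^{cR^2})\le e^{CN}. \tag{2.1}$$

## 3 Numerical integrator

Let $K_i$ be the [EBE] kernel in regime $i$. On $[0,h]$ the particle moves freely and is refreshed at the Poisson times. At time $h/2$ it receives the kick $v\mapsto v-h\nabla U(x;i)$. Let $K$ apply $K_i$ in regime $i$, and let $S_t=\exp(tQ(x))$ update the regime with $z$ fixed.

The [SEBES] kernel is $S_{h/2}KS_{h/2}$. We work with its cyclic shift
$$P=S_hK.$$
Their invariant measures $\mu_h$ and $\tilde\mu_h$ correspond through $\mu_h=\tilde\mu_hS_{h/2}$ and $\tilde\mu_h=\mu_hS_{h/2}K$. Since $\mu S_t=\mu$ and $W$ does not depend on the regime,
$$\|\mu_h-\mu\|_W\le\|\tilde\mu_h-\mu\|_W. \tag{3.1}$$
We will also use $(S_h)_{ii}\ge e^{-\bar qh}$ and $(S_h)_{ij}\ge h\mathfrak q_{ij}e^{-\bar qh}$.

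## 4 Main Results

Fix $\omega_1>\omega_2>0$ and $\eta>0$. Consider the equally weighted mixture of $\mathcal N(x_i^*,\omega_i^{-2}I_d)$, $i=1,2$, with rates $\mathfrak q_{ij}=\eta p_j$, in either of the following cases.

**(a) Separated components.** Take $d=1$, $x_1^*=0$ and $x_2^*=\Delta$. Set $a_1=a_2=\big(\omega_1\omega_2/(\omega_1+\omega_2)\big)^2$.

**(b) Concentric components.** Take $\Delta=0$ and $x_1^*=x_2^*=0$. Set
$$a_i=\omega_i^2\,\frac{\log(\omega_1^2/\omega_2^2)}{\omega_1^2-\omega_2^2}-1.$$

Define
$$s^2(\omega)=\frac{\omega^2(1-\chi)}{6(1+\chi)}\cdot\frac{1+k_\omega}{1+k_\omega+\frac32(1+\chi^2)},\qquad k_\omega=\frac{\lambda^2(1-\chi^3)(1-\chi^4)}{4\omega^2}. \tag{4.1}$$

**Theorem 4.1** (Error in the weights for [SEBES]). *In both cases, as $N\to\infty$ and $hN\to0$ with the other parameters fixed,*
$$\mu_h(\mathbb R^{2d}\times\{1\})=\mu_h(p_1)=\frac12-(\Lambda+o(1))h^2N^2,\qquad \Lambda=\frac{a_1^2s^2(\omega_1)-a_2^2s^2(\omega_2)}{32}>0.$$

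Since $\mu(p_1)=1/2$, the error is detected by a smooth bounded function of position alone.

**Theorem 4.2** (Uniform bias bound for [SEBES]). *Let Assumptions 1–2 hold. For $h\le h_0$ the scheme has a unique invariant probability measure, and*
$$\|\mu_h-\mu\|_W\le C\min\{1,h^2N^2\}.$$

**Corollary 4.1.** *Fix $m\ge2$, $0<\kappa<L$, $L_H\ge0$, $\bar q>0$, $\lambda$, $\phi$ and a sufficiently large $\ell$. There are $h_1,N_1>0$ such that, for $h\le h_1$ and $d+\Delta^2\ge N_1$,*
$$c\min\{1,h^2(d+\Delta^2)^2\}\le\sup\|\mu_h-\mu\|_{\rm TV}\le C\min\{1,h^2(d+\Delta^2)^2\}.$$
*The supremum is over all targets and rates satisfying Assumptions 1–2. The same bounds hold for the position marginals.*

Both theorems use the next three lemmas, in which Assumptions 1–2 hold and $h\le h_0$. They are versions of [Sha26, Theorem 4.1 and Lemmas 4.2–4.3] that track the dependence on $N$ and impose no threshold on $\lambda$.

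**Lemma 4.3.** *There is a constant $C_1$ such that $P^kW\le Ce^{-ckh}W+C_1$ for all $k\ge0$. The same holds for each $K_i$.*

**Lemma 4.4.** *There is a constant $T>0$ such that, with $n=\lceil T/h\rceil$, the overlap of $K_i^n(z,\cdot)$ and $K_i^n(z',\cdot)$ is at least $ce^{-C|z-z'|^2}$.*

**Lemma 4.5.** *The kernel $P$ has a unique invariant probability measure $\tilde\mu_h$, and $\tilde\mu_h(W)\le C$. For $|\varphi|\le W$, the discrete Poisson equation*
$$(P-I)\Psi=h\big(\varphi-\tilde\mu_h(\varphi)\big) \tag{4.2}$$
*has a solution with $|\Psi|_W\le e^{CN}$.*

The mechanism behind Theorem 4.1 is the following. A refreshment inside a step perturbs the conditional covariance of a Gaussian component by a random amount of order $h$. This perturbation is common to all coordinates. Its leading term is centred, which is why the scheme has order two. However, switches occur at an energy of order $N$, where the logarithm of the density responds by order $hN$. Averaging the density leaves a relative error of order $h^2N^2$, and this error passes to the weights.

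For Theorem 4.2 we start from (4.2), as in [Sha26]. The one-step defect of $\mu$ has zero mass in each regime, so we may subtract a different constant from $\Psi$ in each regime. What remains has integral $O(N)$, even when its supremum is exponentially large. The argument adapts the truncation method for elliptic equations with $L^1$ data [BG89] and the combination of overlap and isoperimetry from [LS93]. We represent the defect by the work identity for symmetric splittings [SCC13]. The change of noise in Lemma 4.4 is a one-shot coupling as in [BRE23].

## 5 Proofs

We use the following standard facts. Here $\operatorname{Ent}_\gamma u=\gamma(u\log u)-\gamma(u)\log\gamma(u)$ for $u>0$.

- **(F1)** $\min(\kappa,1)\operatorname{Var}_{\mu_i}f\le\mu_i(|\nabla f|^2)$ [BGL14].
- **(F2)** $\operatorname{Ent}_\gamma(\mathcal Ru)\le\chi^2\operatorname{Ent}_\gamma u$, and $\gamma(uf)\le\operatorname{Ent}_\gamma u+\gamma(u)\log\gamma(e^f)$ [BGL14].
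- **(F3)** $\|f-\gamma(f)\|_{L^p(\gamma)}\le C\sqrt p\,\|\nabla f\|_{L^p(\gamma)}$ for $p\ge1$ [Pis86].
- **(F4)** The overlap of $\nu$ and $\nu'$ is at least $\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ [Tsy09, Lemma 2.6].

### 5.1 Proofs of the lemmas

*Proof of Lemma 4.3.* Let $\tilde U_i=-\log\rho(\cdot;i)$, shifted by a common constant so that $\min_i\tilde U_i(0)=0$. Balance gives $\mathfrak q_{ij}\le\bar qe^{\tilde U_i-\tilde U_j}$. Together with the lower bound on the rates at $x=0$, this shows that $\tilde U_i(0)\le CN$. For small $\epsilon>0$ and large $C'$, the function
$$V=C'N+\tilde U_i(x)+\tfrac12|v|^2+\epsilon\,x\cdot v+\tfrac12\epsilon\lambda(1-\chi)|x|^2$$
is therefore comparable to $R^2$. The generator $\mathcal A_i$ of the unswitched process satisfies
$$\mathcal A_iV=-\tfrac12\lambda\sin^2\phi\,(|v|^2-d)+\epsilon|v|^2-\epsilon\,x\cdot\nabla U(x;i)\le-cV+CN.$$

The gradient of $V$ is Lipschitz and bounded by $CR$. Expanding according to zero, one, or at least two refreshments gives $K_iV=V+h\mathcal A_iV+O(h^2R^2)$. Since $te^{-t}\le1$,
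$$QV\le\sum_{j\ne i}\mathfrak q_{ij}(\tilde U_j-\tilde U_i)_+\le m\bar q,$$
so $S_hV\le V+m\bar qh$. Both $K_iV$ and $PV$ are thus at most $(1-ch)V+ChN$. Iteration proves the lemma. ∎

*Proof of Lemma 4.4.* Take $h_0\le T\le1$. Condition on exactly two refreshments in $[0,nh]$, at times $\tau_1<T/3$ and $\tau_2\in(2T/3,T)$. This event has probability bounded below in terms of $T$ and $\lambda$.

Between refreshments, the flow is a composition of drifts and kicks. Multiplying their derivatives shows that its derivative is bounded in operator norm and is Lipschitz in Frobenius norm, with constants $C$. Let $X(x,u)$ be the position at time $\tau_2$ when the state just after $\tau_1$ is $(x,u)$. Summing the contributions of the kicks gives
$$\|\partial_uX-(\tau_2-\tau_1)I_d\|\le CT^3.$$
Choose $T$ so that the right side is at most $(\tau_2-\tau_1)/5$. Then $X(x,\cdot)$ is a diffeomorphism of $\mathbb R^d$.

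Let $x_1,x_1'$ be the positions at $\tau_1$ of the chains started at $z,z'$. Define $u'$ by $X(x_1',u')=X(x_1,u)$. Then $|u'-u|\le C|z-z'|$ and
$$\partial_uu'=\partial_uX(x_1',u')^{-1}\partial_uX(x_1,u).$$
In terms of the first Gaussian noise, this correspondence is a diffeomorphism $\xi\mapsto\xi+b(\xi)$ with
$$|b|+\|Db\|_F\le C|z-z'|,\qquad \|Db\|\le\tfrac12.$$
By Gaussian integration by parts, the relative entropy between the two positions at $\tau_2$ is
$$\gamma\big(\tfrac12|b|^2+\operatorname{tr}Db-\log\det(I_d+Db)\big)\le C|z-z'|^2.$$
Given a common position, the velocities after the second refreshment are Gaussian with covariance $\sin^2\phi\,I_d$ and means within $C|z-z'|$. The subsequent flow is the same for both chains. Apply the chain rule for relative entropy and (F4), and integrate over $\tau_1,\tau_2$. ∎

*Proof of Lemma 4.5.* We first record a quantitative Harris estimate, following [HM11]. Suppose that a kernel $\mathcal Q$ satisfies $\mathcal QW\le W/2+C_1$ and has overlap at least $\alpha$ from any $y,y'$ with $W(y)+W(y')\le8C_1$. Then, for signed measures $\sigma$ of mass zero,
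$$\|\sigma\mathcal Q^k\|_W\le(1+4C_1/\alpha)(1-\alpha/8)^k\|\sigma\|_W. \tag{5.1}$$
To see this, put $\beta=\alpha/(4C_1)$ and $t=W(y)+W(y')$. The norm of $(\delta_y-\delta_{y'})\mathcal Q$ with weight $1+\beta W$ is at most $2+3\beta t/4$ if $t>8C_1$, and at most $2-3\alpha/2+\beta t/2$ otherwise. Both bounds are at most $(1-\alpha/8)(2+\beta t)$. Integrating over a coupling of $\sigma^+$ and $\sigma^-$ and iterating gives (5.1).

Now start $P$ from $(z,i)$ with $W(z)\le8C_1$. If $i\ne1$, consider the $n$ disjoint events on which the only change of regime is $i\to1$, at a prescribed step. By Lemma 4.3, Markov's inequality and Assumption 2, each contributes at least $che^{-CN}$ to the probability of ending in $\{W\le C\}\times\{1\}$. That probability is therefore at least $e^{-CN}$. For $i=1$, the same follows from the event of no switch.

Lemma 4.4 now gives overlap at least $e^{-CN}$ after $2n$ steps. Thus (5.1) applies to $P^{n'}$ with $\alpha=e^{-CN}$, for some $n'\ge2n$ with $n'h\le C$. Together with Lemma 4.3, this gives existence, uniqueness and the moment bound. It also gives the stated bound on $\Psi=-h\sum_{k\ge0}P^k(\varphi-\tilde\mu_h(\varphi))$. ∎

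### 5.2 Proof of Theorem 4.1

All limits are along a sequence with $N\to\infty$ and $hN\to0$. Let $\nu_i$ be the invariant measure of $K_i$, which exists by Lemma 4.5 with $m=1$. In regime $i$ we use the coordinate $q=\omega_i(x-x_i^*)$ and the matrix
$$Y_i(z)=\begin{pmatrix}|q|^2-d&q\cdot v\\ q\cdot v&|v|^2-d\end{pmatrix}.$$

**Step 1: the random covariance.** Fix a regime and write $\omega=\omega_i$. Given the refreshment times, one step applies the same $2\times2$ matrix $A$ to every coordinate pair of $(q,v)$ and adds independent, identically distributed Gaussian noise. Without refreshment,
$$A=\begin{pmatrix}1-\omega^2h^2/2&\omega h(1-\omega^2h^2/4)\\-\omega h&1-\omega^2h^2/2\end{pmatrix},$$
which preserves the covariance $\Sigma_0=\operatorname{diag}(1-\omega^2h^2/4,\,1)$. Writing the covariance as $\Sigma_0+h\Xi$, a general step therefore has the form
$$\Xi\mapsto A\Xi A^\top+b.$$

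Let $\iota$ be the indicator that the step contains a refreshment. Refreshments are non-expansive on deviations of the covariance from $I_2$, while the drifts and the kick contribute $O(h)$ in total. Hence
$$\|A\|\le e^{Ch^2+Ch\iota},\qquad \|b\|\le C\iota. \tag{5.2}$$

Suppose there is exactly one refreshment, at time $\tau$. Put $\mathsf u=\tau/h$ for $\tau<h/2$ and $\mathsf u=\tau/h-1$ otherwise, so that $\mathsf u$ is uniform on $(-\frac12,\frac12)$. Starting from $\Sigma_0$, the off-diagonal covariance just before $\tau$ is $\omega h\mathsf u+O(h^2)$. The refreshment multiplies it by $\chi$. Consequently,
$$A=\operatorname{diag}(1,\chi)+O(h),\qquad b=-(1-\chi)\omega\mathsf u\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(h). \tag{5.3}$$
In particular, $\mathbb Eb=O(h^2)$.

Take independent copies $(A_k,b_k,\iota_k)$ and let $M_k=A_1\cdots A_k$. Apply Lemma 4.3 to a single centred component with $d=1$, and let $|z|\to\infty$. This gives
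$$\mathbb E\|M_k\|^2\le Ce^{-ckh}. \tag{5.4}$$
It follows that
$$\nu_i=\mathbb E\,\mathcal N\big(0,(\Sigma_0+h\Xi)\otimes I_d\big),\qquad \Xi=\sum_{k\ge0}M_kb_{k+1}M_k^\top,\qquad \mathbb E\Xi=O(h).$$

We next bound the tails of $\Xi$. For $1\le p\le c/h$, (5.2) gives $\mathbb E\|M_k\|^{8p-2}\le e^{Cph^2k}$. After decreasing $c$, (5.4) and Cauchy–Schwarz give $\mathbb E\|M_k\|^{4p}\le Ce^{-4\epsilon kh}$ for a constant $\epsilon>0$. Now $\|\Xi\|\le CX_1X_2$, where
$$X_1=\sup_k\|M_k\|^2e^{\epsilon kh/p},\qquad X_2=\sum_{k\ge0}\iota_{k+1}e^{-\epsilon kh/p}.$$
The norm of $M_k$ grows by at most a constant factor over $\lceil1/h\rceil$ steps. Summing over such blocks gives $\|X_1\|_{2p}\le C$. Independence gives $\mathbb Ee^{X_2}\le e^{Cp}$, so $\|X_2\|_{2p}\le Cp$.

Thus $(\mathbb E\|\Xi\|^p)^{1/p}\le Cp$ for $p\le c/h$. For the event $\Omega=\{h\|\Xi\|\le1/4\}$, we obtain
$$\mathbb P(\Omega^c)\le e^{-c/h},\qquad \mathbb E\big[e^{c\|\Xi\|};\Omega\big]\le C. \tag{5.5}$$

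Finally, write $(\mathsf x,\mathsf y,\mathsf z)=(\Xi_{11},\Xi_{12},\Xi_{22})$, and let brackets denote expectations. Stationarity of the six quadratic monomials, together with (5.3), gives the following equations up to errors $O(h)$:
$$\begin{aligned}
\langle\mathsf{xy}\rangle&=0,\\
\langle\mathsf x^2\rangle&=2\langle\mathsf y^2\rangle+\langle\mathsf{xz}\rangle,\\
2\omega\langle\mathsf{yz}\rangle&=\lambda(1-\chi^2)\langle\mathsf{xz}\rangle,\\
4\omega\langle\mathsf{yz}\rangle&=-\lambda(1-\chi^4)\langle\mathsf z^2\rangle,\\
\omega\big(\langle\mathsf z^2\rangle-\langle\mathsf{xz}\rangle-2\langle\mathsf y^2\rangle\big)&=\lambda(1-\chi^3)\langle\mathsf{yz}\rangle,\\
\lambda(1-\chi^2)\langle\mathsf y^2\rangle-2\omega\langle\mathsf{yz}\rangle&=\lambda(1-\chi)^2\omega^2/12.
\end{aligned}$$
To the same accuracy, the first five give $\langle\mathsf x^2\rangle=(1+k_\omega)\langle\mathsf z^2\rangle$ and $2\langle\mathsf y^2\rangle=\big(1+k_\omega+\frac12(1+\chi^2)\big)\langle\mathsf z^2\rangle$. The last then yields
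$$\mathbb E\,\Xi_{11}^2=s^2(\omega)+O(h). \tag{5.6}$$

**Step 2: the density at energies of order $N$.** On $\Omega$, the logarithm of the density of $\mathcal N(0,(\Sigma_0+h\Xi)\otimes I_d)$ relative to $\mu_i$ is
$$\tfrac h2\operatorname{tr}(\Xi Y_i)+O\big(h^2(1+\|\Xi\|^2)R^2\big).$$
Its absolute value is at most $ChR^2(1+\|\Xi\|)$. When $hR^2\le c_*$, for a small constant $c_*$, (5.5) allows us to expand the exponential and average over $\Omega$. The result is
$$1+\tfrac{h^2}8\,\mathbb E\big[(\operatorname{tr}\Xi Y_i)^2\big]+O(h^2R^2+h^3R^6).$$

The event $\Omega^c$ and the region $\{hR^2>c_*\}$ each contribute $O(e^{-c/h})$ in the weighted norm. This follows from (5.5), Cauchy–Schwarz and Gaussian tails, since $hN\to0$. Uniformly over $|f|\le W$, we therefore have
$$\nu_i(f)=\mu_i\big(f\,(1+h^2N^2G_i)\big)+O(e^{-c/h}), \tag{5.7}$$
where $|G_i|\le CW^3$ and
$$G_i=\mathbf 1_{\{hR^2\le c_*\}}\Big(\tfrac18\,\mathbb E\big[(\operatorname{tr}\Xi Y_i/N)^2\big]+O(W/N+hNW^3)\Big).$$

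**Step 3: where the switches occur.** Define a number $J$ and a probability measure $\hat\mu$ by
$$J\hat\mu=p_2\mu_1=p_1\mu_2.$$
Under $\hat\mu$, the velocity is standard Gaussian and independent of position. The position density of $J\hat\mu$ is within a factor two of the smaller component density.

In case (a), the variable $y=x/\Delta$ has density comparable to $\Delta e^{-\Delta^2\mathcal I(y)/2}$ under $J\hat\mu$, where
$$\mathcal I(y)=\max\{\omega_1^2y^2,\ \omega_2^2(1-y)^2\}.$$
In case (b), the variable $y=|x|^2/d$ has density comparable to $\sqrt d\,y^{-1}e^{-d\mathcal I(y)/2}$, where
$$\mathcal I(y)=\max_i\{\omega_i^2y-1-\log(\omega_i^2y)\}.$$
In each case $\mathcal I$ is strictly convex. Its positive minimum is attained where the two branches cross between their zeros. That point is $\omega_2/(\omega_1+\omega_2)$ in (a) and $\log(\omega_1^2/\omega_2^2)/(\omega_1^2-\omega_2^2)$ in (b).

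Laplace's method shows that $e^{-CN}\le J\le e^{-cN}$ and that every moment of $W$ under $\hat\mu$ is bounded. With (5.6), it also gives
$$Y_i/N\to\operatorname{diag}(a_i,0),\qquad G_i\to a_i^2s^2(\omega_i)/8\qquad\text{in }\hat\mu\text{-probability}. \tag{5.8}$$

Put $\bar p_i=1-p_i$. Comparing the two branches shows that, for fixed $\epsilon\in(0,1)$ and large $N$,
$$\bar p_i\le e^{-c_\epsilon N}\quad\text{on }\{|(Y_i)_{11}|\le(1-\epsilon)|a_i|N\}. \tag{5.9}$$
Since $W\le C(1+\|Y_i\|/N)$, this implies $\bar p_iW\le C(1+\|Y_i\|)/N$ everywhere.

**Step 4: relaxation within a regime.** Step 1 gives $\nu_i(\|Y_i\|)\le C(\sqrt d+hd)\le C\sqrt N$. Couple the chain from $z$ with a stationary copy, using the same refreshment times and noises. By (5.4) and Cauchy–Schwarz,
$$K_i^k(\bar p_iW)\le Ce^{-ckh}W+CN^{-1/2},\qquad \nu_i(\bar p_iW)\le CN^{-1/2}. \tag{5.10}$$
The same coupling brings two points of $\{W\le8C_1\}$ within distance one in time $C\log N$, with probability at least $1/2$. Lemma 4.4 and (5.1) then give
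$$\|K_i^k(z,\cdot)-\nu_i\|_W\le Ce^{-ckh/\log N}W(z). \tag{5.11}$$

We claim that
$$H_i(z):=h\sum_{k\ge1}|K_i^k(z,\cdot)-\nu_i|(\bar p_iW)\quad\text{satisfies}\quad\hat\mu(H_i)\to0. \tag{5.12}$$
Use (5.10) for $kh\le N^{1/4}$ and (5.11) afterwards. For each fixed $t$, this gives
$$H_i\le h\sum_{kh\le t}K_i^k(\bar p_iW)+C(e^{-ct}+N^{-1/4})W.$$
It suffices to show that the first term has vanishing $\hat\mu$-integral.

Run the $K_i$ chain $(Z_k)$ from $\hat\mu$. Let $\mathsf n$ count the refreshments up to time $t$, and put $B_k=A_k\cdots A_1$. Given the refreshment times, $Z_k$ is $(B_k\otimes I_d)Z_0$ plus independent Gaussian noise. By (5.2), the noise covariance in each coordinate pair is $I_2-B_kB_k^\top+O_t(h(1+\mathsf n))$. Hence $W(Z_k)$ is bounded in $L^2$, and (5.8) gives
$$(Y_i(Z_k))_{11}/N-a_i(B_k)_{11}^2\to0$$
in probability, uniformly in $kh\le t$.

The vector $B_k(1,0)^\top$ has length at most $e^{Ch(t+\mathsf n)}$. Each step without refreshment turns it through an angle $\omega_ih+O(h^2)$. The inequality $(B_k)_{11}^2\ge1-2\epsilon$ forces its direction to lie within $C\sqrt\epsilon+o(1)$ of the first axis. The expected time for which this happens is thus at most $C_t\sqrt\epsilon+o(1)$. At the other times, (5.9) applies with probability tending to one. Cauchy–Schwarz, followed by $\epsilon\to0$, proves (5.12).

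**Step 5: the Poisson equation for the weight.** Let $\pi_i^h$ be the mass of regime $i$ under $\tilde\mu_h$, and put $\theta=1-e^{-\eta h}$. The kernel $S_h$ resamples the regime from $(p_1,p_2)$ with probability $\theta$. Stationarity therefore gives $\tilde\mu_h(p_1)=\pi_1^h$. Both quantities on the left in Theorem 4.1 consequently equal $\pi_1^h$.

Solve (4.2) with $\varphi=\mathbf 1_{\{i=1\}}$. Set
$$\psi_i=K_i\Psi(\cdot,i),\qquad \bar\psi_i=\nu_i(\psi_i)=\nu_i(\Psi(\cdot,i)),\qquad \delta=\psi_2-\psi_1.$$
The equation reads
$$\psi_1+\theta p_2\delta=\Psi(\cdot,1)+h\pi_2^h,\qquad \psi_2-\theta p_1\delta=\Psi(\cdot,2)-h\pi_1^h.$$
Integration against $\nu_1$ and $\nu_2$ yields the exact identities
$$\theta\,\nu_1(p_2\delta)=h\pi_2^h,\qquad \theta\,\nu_2(p_1\delta)=h\pi_1^h. \tag{5.13}$$
Applying $K_1$ to the first equation and iterating gives $\psi_1-\bar\psi_1=\theta\sum_{k\ge1}(K_1^k-\nu_1)(p_2\delta)$. The second equation is treated in the same way. Hence
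$$|\psi_i-\bar\psi_i|\le\eta\,|\delta|_W\,H_i. \tag{5.14}$$

We claim that
$$|\delta|_W\le C|\bar\psi_2-\bar\psi_1|. \tag{5.15}$$
Let $k_*=\lceil N^{1/4}/h\rceil$, and start from $(z,i)$ with $W(z)\le4C_1$. The part of $P^{2k_*}$ with no change of regime is the law of the $K_i$ chain weighted by
$$\prod_{k<2k_*}\big(1-\theta\bar p_i(Z_k)\big).$$
By Jensen's inequality and (5.10), the product of the first $k_*$ factors has expectation at least a constant $\alpha>0$. Removing the remaining factors changes the measure, in the weighted norm, by at most
$$C\theta\sum_{k_*\le k<2k_*}K_i^k(\bar p_iW)(z)=o(1).$$
After their removal, (5.11) applies to the last $k_*$ steps. Thus $P^{2k_*}((z,i),\cdot)$ is the sum of $\alpha\nu_i\otimes\delta_i$, a nonnegative measure, and an error of weighted norm $o(1)$.

Put $\beta=\alpha/(2C_1)$ and $\mathsf M=\sup|\Psi-\bar\psi_1|/(1+\beta W)$. We have $|\Psi-P^{2k_*}\Psi|\le CN^{1/4}$ and $P^{2k_*}W\le C_1+o(1)W$. It follows that
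$$|\Psi-\bar\psi_1|\le CN^{1/4}+\begin{cases}|\bar\psi_2-\bar\psi_1|+(1-\alpha/2+o(1))\,\mathsf M,&W\le4C_1,\\(1+\beta W/2)\,\mathsf M,&W>4C_1.\end{cases}$$
Dividing by $1+\beta W$ and taking the supremum gives
$$|\delta|_W\le C\mathsf M\le C|\bar\psi_2-\bar\psi_1|+CN^{1/4}.$$
On the other hand, adding the identities (5.13) and using (5.10) gives $|\delta|_W\ge c\sqrt N$. This proves (5.15).

**Step 6: conclusion.** By (5.12), (5.14) and (5.15), the function $\bar\delta=\delta/(\bar\psi_2-\bar\psi_1)$ satisfies $|\bar\delta|\le CW$ and $\hat\mu(|\bar\delta-1|)\to0$. Also, $e^{-c/h}/J=o(h^2)$. Equations (5.7), (5.8) and (5.13) now give
$$\frac{\pi_2^h}{\pi_1^h}=\frac{\hat\mu(\bar\delta)+h^2N^2\hat\mu(\bar\delta G_1)+o(h^2)}{\hat\mu(\bar\delta)+h^2N^2\hat\mu(\bar\delta G_2)+o(h^2)}=1+(4\Lambda+o(1))h^2N^2.$$
This is the asserted expansion.

It remains to check that $\Lambda>0$. As a function of $t=\omega^2$, (4.1) is a positive multiple of $t(t+k)/(bt+k)$ with constants $k>0$ and $b>1$. It is therefore strictly increasing. In case (a), $a_1=a_2>0$. In case (b), $a_2<0<a_1$, and $a_1+a_2>0$ because the logarithmic mean is smaller than the arithmetic mean. ∎

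**Remark.** Equations (5.7) and (5.13) give $1\le CJ|\delta|_W$. Hence $|\Psi|_W\ge e^{cN}$ in both examples for large $N$. The exponential in Lemma 4.5 cannot be avoided.

### 5.3 Proof of Theorem 4.2

We first estimate the one-step defect. The regime is omitted from $U$ when it is fixed. Define
$$\Theta(x,v)=U(x)-U(x-hv)-h\,v\cdot\nabla U(x-hv/2).$$
Assumption 1 gives $|\Theta|\le Ch^3|v|^3$.

**Lemma 5.1.** *For $h\le h_0$ we have $\mu_iK_i=(1+r_i)\mu_i$, where $\mu_i(r_i)=0$ and*
$$|r_i|\le Ch^3\big(R^2+(v\cdot\nabla U(x))^2\big)+C|\Theta|\le Ch^3R^4\quad\text{on }\{hR^2\le1\}. \tag{5.16}$$
*For each $B>0$ there are $B',c'>0$ such that, if $hN\le c'$, the set $\mathcal G=\{R^2\le B'N\}$ satisfies*
$$\mu_i(W|r_i|;\mathcal G^c)\le h^3e^{-BN},\qquad \mu_i(W^2;\mathcal G^c)\le e^{-BN}. \tag{5.17}$$

*Proof.* Extend each refreshment to the orthogonal involution
$$(v,\xi)\mapsto(\chi v+\sin(\phi)\xi,\ \sin(\phi)v-\chi\xi).$$
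Given the refreshment times, the step is then a volume-preserving map of the state and the noises. It changes the total energy $U+|v|^2/2+\sum|\xi|^2/2$ by
$$\mathsf w=U(x_1)-U(x)-h\,g\cdot\hat v+\tfrac12h^2|g|^2.$$
Here $x_1$ is the final position, $g$ is the gradient at the kick, and $\hat v$ is the velocity just before it. The inverse map is obtained by reversing the times and conjugating by a sign change of velocities and noises. The Poisson times are symmetric under reversal, so a change of variables gives
$$1+r_i(x,-v)=\mathbb E_{(x,v)}e^{-\mathsf w}.$$

Condition on $j$ refreshments. Let $u(t)$ be the velocity with the same refreshments but no kick, and put $\bar R=R+\sup_t|u(t)|$. Each of the $j+1$ values of $u$ is Gaussian, with mean of length at most $|v|$ and covariance at most $I_d$. Thus
$$\mathbb Ee^{t\bar R^2}\le(j+1)e^{CtR^2},\qquad 0\le t\le c. \tag{5.18}$$
Taylor's formula gives
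$$\mathsf w=\nabla U(x)\cdot\int_0^h\big(u(t)-u(h/2)\big)\,dt+O(h^2\bar R^2),\qquad |\mathsf w|\le Ch\bar R^2.$$

Suppose that $hR^2\le1$. If $j=0$, direct expansion gives $\mathsf w=-\Theta(x,-v)+O(h^3R^2)$.

If $j=1$, the integral is $-h\mathsf u\,((\chi-1)v+\sin(\phi)\xi)$, where $\mathsf u$ is uniform on $(-\frac12,\frac12)$ and independent of $\xi$. It has mean zero. Therefore
$$|\mathbb Ee^{-\mathsf w}-1|\le|\mathbb E\mathsf w|+\|\mathsf w\|_4^2\,\|e^{|\mathsf w|}\|_2\le Ch^2\big(R^2+(v\cdot\nabla U(x))^2\big).$$

If $j\ge2$, (5.18) and Cauchy–Schwarz give $\mathbb E|e^{-\mathsf w}-1|\le C(j+1)hR^2$. Summing against the Poisson probabilities proves (5.16).

Finally, (2.1) and (5.18) imply $(\mu_i+\mu_iK_i)(e^{cR^2})\le e^{CN}$. The region $R^2>1/h$ thus contributes at most $e^{CN-c/h}$ to $\mu_i(W|r_i|)$. On $\{B'N<R^2\le1/h\}$, use (5.16) and (2.1). Taking $B'$ large and then $c'$ small proves (5.17). ∎

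We turn to the theorem. Since $\tilde\mu_h(W)+\mu(W)\le C$, we may assume that $hN$ is below a sufficiently small constant. Fix $|\varphi|\le W$, let $\Psi$ be given by Lemma 4.5, and take $n$ from Lemma 4.4.

In this subsection, $\bar\psi_i$ denotes a $\mu_i$-median of $g_i=(P^n\Psi)(\cdot,i)$. Put $u_i=1+|\Psi(\cdot,i)-\bar\psi_i|$. Choose $C_0$ so that
$$|\Psi|,\ |g_i-\bar\psi_i|,\ u_i\le e^{C_0N}W,$$
and apply Lemma 5.1 with $B=2C_0$. Define the finite quantities
$$\mathcal E=h^{-1}\sum_i\pi_i\,\mu_i(u_i|r_i|),\qquad D=1+\mathcal E.$$
Write $r(z,i)=r_i(z)$, so that $\mu P=(1+r)\mu$. Integrating (4.2) and using $\mu_i(r_i)=0$ gives
$$|\mu(\varphi)-\tilde\mu_h(\varphi)|\le\mathcal E. \tag{5.19}$$
We shall prove that $\mathcal E\le Ch^2N^2D$.

**Step 1: Jensen gaps.** Let $F$ be convex and $1$-Lipschitz, and put $\Gamma_F=P(F(\Psi))-F(P\Psi)\ge0$. Since $|P\Psi-\Psi|\le ChW$,
$$\mu(\Gamma_F)\le\sum_i\pi_i\,\mu_i\big((F(\Psi)-F(\bar\psi_i))\,r_i\big)+Ch\le ChD. \tag{5.20}$$

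On $\mathcal G$ we have $|r|\le Ch^3N^2\le h$. Thus $\mu P\le(1+h)\mu+\vartheta$, where $\vartheta=|r|\mathbf 1_{\mathcal G^c}\mu$. For $k\le n$, iteration gives
$$\mu P^k\le C\mu+C\sum_{j<k}\vartheta P^j.$$
Also, $\Gamma_F\le Ce^{C_0N}W$. Telescoping over $n$ steps and using (5.17), we obtain
$$\mu\big(P^n(F(\Psi))-F(P^n\Psi)\big)\le C+\sum_{k<n}\mu P^k(\Gamma_F)\le C+CnhD+Cn^2h^3\le CD. \tag{5.21}$$

**Step 2: a weak-type estimate.** We show that
$$\pi_i\,\mu_i(|g_i-\bar\psi_i|>t)\le CD/t,\qquad t>0. \tag{5.22}$$
By Lemma 4.4, the kernels $P^n((z,i),\cdot)$ and $P^n((z',i),\cdot)$ have overlap at least a constant $\alpha>0$ when $|z-z'|\le1$. For $a\in\mathbb R$, put
$$\Gamma^{(a)}=(P^n|\Psi-a|)(\cdot,i)-|g_i-a|.$$
Suppose that $g_i(z)>b>a\ge g_i(z')$ and $|z-z'|\le1$. Since $(b-\Psi)_++(\Psi-a)_+\ge b-a$,
$$\Gamma^{(b)}(z)+\Gamma^{(a)}(z')=2P^n(b-\Psi)_+(z,i)+2P^n(\Psi-a)_+(z',i)\ge2\alpha(b-a).$$
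The following sets are therefore at distance at least one:
$$\mathsf A=\{g_i>b,\ \Gamma^{(b)}<\alpha(b-a)\},\qquad \mathsf B=\{g_i\le a,\ \Gamma^{(a)}<\alpha(b-a)\}.$$

Let $\mathsf A^1$ be the open unit neighbourhood of $\mathsf A$. If $\mu_i(\mathsf A^1)\le3/4$, the function $(1-\operatorname{dist}(\cdot,\mathsf A))_+$ has variance at least $\mu_i(\mathsf A)/4$. Then (F1) gives
$$\mu_i(\mathsf A)\le\varrho^2\mu_i(\mathsf A^1),\qquad \varrho^2=\big(1+\min(\kappa,1)/4\big)^{-1}.$$

Take $a=\bar\psi_i+\varrho t$ and $b=\bar\psi_i+t$, and let $\mathsf p(t)=\mu_i(g_i>\bar\psi_i+t)\le1/2$. By (5.21) and Markov's inequality, the restrictions on the gaps each remove mass at most $\epsilon_t=CD/(\pi_it)$. Hence
$$\mu_i(\mathsf A)\ge\mathsf p(t)-\epsilon_t,\qquad \mu_i(\mathsf A^1)\le\mathsf p(\varrho t)+\epsilon_t.$$
If $\epsilon_t\le1/4$, we conclude that $\mathsf p(t)\le\varrho^2\mathsf p(\varrho t)+2\epsilon_t$. Otherwise this inequality is trivial. Iteration gives $\mathsf p(t)\le2\epsilon_t/(1-\varrho)$. Applying the same argument to $-\Psi$ proves (5.22).

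Put $t_0=e^{2C_0N}$ and integrate (5.22) over $1\le t\le t_0$. The tail integral beyond $t_0$ is at most $\mu_i(|g_i-\bar\psi_i|^2)/t_0\le C$. Since $|\Psi-P^n\Psi|\le CW$,
$$\pi_i\,\mu_i(u_i)\le CND. \tag{5.23}$$

**Step 3: entropy in the velocity.** Let $\Phi(t)=t\log t$ on $[1,t_0]$, continued along its tangent for $t>t_0$. This function is convex, increasing and $CN$-Lipschitz, and
$$0\le t\log t-\Phi(t)\le t^2/t_0. \tag{5.24}$$
For $F(t)=\Phi(1+|t-\bar\psi_i|)$, rescaling (5.20) gives $\mu(\Gamma_F)\le ChND$.

For $\tau\in(h/2,h)$, define
$$u^\tau(x,v)=u_i(x+(h-\tau)v,v),\qquad \mathcal J_\tau=\mathcal R\Phi(u^\tau)-\Phi(\mathcal Ru^\tau)\ge0.$$
Let $T_\tau z$ be the state at time $\tau$ in the absence of refreshments. A Jensen gap is at least the expectation of the corresponding conditional gaps. Condition on the regime after the S step and on the refreshment times. Retain only the event that the regime is unchanged and there is a single refreshment, lying in $(h/2,h)$. Since $\Phi$ is increasing,
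$$\Gamma_F(z,i)\ge c\int_{h/2}^h\mathcal J_\tau(T_\tau z)\,d\tau.$$

The map $T_\tau$ preserves volume and changes the energy by $O(hR^2)$. Its image of $\mu_i$ therefore dominates $\mu_i/2$ on $\mathcal G$. Outside $\mathcal G$, use $\mathcal J_\tau\le Ce^{2C_0N}W^2$ and (5.17). We conclude that $\pi_i\mu_i(\mathcal J_\tau)\le CND$ for some $\tau$, which we now fix.

By (5.24), replacing $\Phi(t)$ with $t\log t$ changes this integral by at most $C$. After that replacement, the velocity integral of the gap is $\operatorname{Ent}_\gamma u^\tau-\operatorname{Ent}_\gamma\mathcal Ru^\tau$. By (F2), this is at least $\sin^2\phi\,\operatorname{Ent}_\gamma u^\tau$.

The shear defining $u^\tau$ also preserves volume and changes the energy by $O(hR^2)$. Hence $\mu_i(u^\tau)\le2\mu_i(u_i)+C$. Together with (5.23), these bounds give
$$\pi_i\int\Big(\operatorname{Ent}_\gamma u^\tau(x,\cdot)+\gamma\big(u^\tau(x,\cdot)\big)\Big)\mu_i(dx)\le CND. \tag{5.25}$$

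**Step 4: exponential moments of the defect.** Put $s=h-\tau$ and $\tilde r(x,v)=(|r_i|\mathbf 1_{\mathcal G})(x+sv,v)$. We claim that, for every $x$,
$$\|\tilde r(x,\cdot)\|_{L^p(\gamma)}\le Cp\,h^3N,\qquad p\ge1. \tag{5.26}$$
On the support of $\tilde r$, we have $|x|+|v|\le C\sqrt N$ and $v\cdot\nabla U(x+sv)=v\cdot\nabla U(x)+O(hN)$. The terms of (5.16) other than $\Theta$ therefore satisfy (5.26).

For the remaining term, set
$$f_t(v)=v\cdot\big(\nabla U(x+tv)-\nabla U(x)-t\nabla^2U(x)v\big).$$
The midpoint rule is exact for affine functions, so
$$\Theta(x+sv,v)=\int_{s-h}^{s}\big(f_t(v)-f_{s-h/2}(v)\big)\,dt.$$
For $|t|\le h$, Assumption 1 gives $|\nabla f_t|\le Ch^2|v|^2$. Gaussian integration by parts and the Frobenius bound give
$$|\gamma(f_t)|=\Big|t\int\operatorname{tr}\big(\nabla^2U(x+tv)-\nabla^2U(x)\big)\,\gamma(dv)\Big|\le L_Hh^2d.$$
By (F3), $\|f_t\|_p\le C\sqrt p\,h^2(d+p)$, which suffices for $p\le N$. For $p>N$, use $|\Theta|\le Ch^3N^{3/2}$ on the support of $\tilde r$. This proves (5.26).

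It follows that $\gamma\big(\exp(\tilde r(x,\cdot)/(Ch^3N))\big)\le2$. Change variables by the shear, apply the second inequality in (F2) for each $x$, and use (5.25):
$$\pi_i\,\mu_i(u_i|r_i|;\mathcal G)\le2\pi_i\,\mu_i(u^\tau\tilde r)\le Ch^3N^2D.$$
The contribution of $\mathcal G^c$ is at most $h^3$ by (5.17). Summing over regimes gives
$$\mathcal E\le Ch^2N^2(1+\mathcal E).$$
For small $hN$, this implies $\mathcal E\le Ch^2N^2$. The theorem follows from (5.19) and (3.1). ∎

### 5.4 Proof of Corollary 4.1

The upper bound is Theorem 4.2. For the lower bound, take $\omega_1^2=L$, $\omega_2^2=\kappa$ and $\eta=\bar q$. Theorem 4.1 provides $N_0,c_0>0$ with the following property: either example, with size parameter $N'\ge N_0$ and $hN'\le c_0$, has position bias at least $\Lambda h^2N'^2/2$.

Choose $N'=\lfloor\min\{N/2,c_0/h\}\rfloor$. This is at least $N_0$ for suitable $h_1$ and $N_1$. If $d\ge N'$, use case (b) in dimension $N'$. Otherwise $\Delta^2\ge N'$, and we use case (a) with separation $\sqrt{N'-1}$.

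Add independent $\mathcal N(0,\kappa^{-1})$ coordinates, common to both components, to reach dimension $d$. They affect neither the rates nor the original coordinates. If $m>2$, divide the second component into $m-1$ equal copies. With rates $\eta p_j$, merging their labels recovers the two-regime chain. Assumptions 1–2 hold for sufficiently large $\ell$, and $hN'\ge c\min\{1,hN\}$. ∎

## 6 Concluding remarks

For the mixtures considered here, the constant in the second-order bound for [SEBES] can be reduced to $O((d+\Delta^2)^2)$, and no further in the worst case. Three questions remain.

- **(i)** If the velocity is refreshed only between complete position Verlet steps, the covariance $\Sigma_0$ of Section 5.2 is preserved exactly. The random covariance responsible for Theorem 4.1 then disappears. We have not determined the worst-case bias of that variant.
- **(ii)** Theorem 4.1 holds for every fixed switching speed $\eta$. It does not cover speeds that grow with $N$, and it does not exclude cancellation of the leading error by rates tuned to the target.
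- **(iii)** We have not optimized the dependence on the number of components, the condition number or the refreshment parameters.
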